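# ON THE PRICE OF ESTIMATING THE EXPECTATION OF THE EMPIRICAL MINIMIZER FROM DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett, Mendelson and Philips gave an example in which no sample-based bound on the expectation of the empirical minimizer improves on the fixed point $r_n^*$ of the localized empirical process. In that example the lower bound is a constant, the classes are not Glivenko–Cantelli, and the statistician is not told the class. We prove three results. First, none of these features is needed: the obstruction occurs in a single known class, for arbitrary statistics, at every rate $r_n^*\asymp n^{-\alpha}$ with $0\le\alpha<1$. Second, for $\alpha<1/2$ it occurs in least squares regression over a known convex class, even when a validation sample is available. Third, we prove a matching upper bound for well-specified regression over every bounded convex class. Its error is computable from the data, is never larger in order than the local Rademacher fixed point, and can be polynomially smaller. For entropy exponent $p<2$ it is $n^{-1+p/4}$, against $n^{-2/(2+p)}$ for the fixed point, and this exponent is optimal.

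**Mathematics Subject Classification.** 62G08, 68Q32.

*Keywords and phrases.* Empirical minimization; data-dependent bounds; convex classes; quadratic functionals.

## 1. Introduction

Let $F$ be a uniformly bounded class of functions on a probability space $(\Omega,\mu)$, containing $0$, whose members have nonnegative expectations. Given independent points $X_1,\dots,X_n$ with law $\mu$, an empirical minimizer is a function $\hat f\in F$ at which $\mathbb E_nf=n^{-1}\sum_{i}f(X_i)$ is smallest. Its performance is measured by $\mathbb E\hat f=\mathbb E(\hat f(X)\mid X_1,\dots,X_n)$, which in prediction problems is the excess risk. We ask how accurately the data determine this number.

The standard estimates use the parameters
$$\xi_n(r)=\mathbb E\sup_{f\in F_r}|\mathbb Ef-\mathbb E_nf|,\qquad r_n^*=\inf\{r>0:\xi_n(r)\le r/4\},$$
where $F_r$ consists of the functions of expectation $r$ in $\operatorname{star}(F,0)=\{\lambda f:f\in F,\ 0\le\lambda\le1\}$. If $\mathbb Ef^2\le B\,\mathbb Ef$ on $F$, then $\mathbb E\hat f\le\max\{r_n^*,Cx/n\}$ with probability at least $1-e^{-x}$ [1]. Empirical versions of bounds of this kind appear in [2, 12] and [3, Thm. 4.4].

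Although $\mathbb E\hat f$ can be far below $r_n^*$, Bartlett, Mendelson and Philips [3, Thm. 5.1] showed that the gap may be invisible. They constructed two classes with the same restrictions to every finite set, such that $\mathbb E\hat f\le c/n$ with high probability in one and $\mathbb E\hat f\ge1/4$ in the other. Their theorem does not cover a statistician who knows the class. Nor can its method reach Glivenko–Cantelli classes (Remark 5.2).

Our first result, Theorem 5.1, removes both restrictions. For any decreasing sequence $\rho_n$ with $n\rho_n$ increasing, we construct one class and one measure for which $r_n^*\asymp\rho_n$ and, with high probability, $\mathbb E\hat f=0$. Nevertheless, every valid bound is at least $\rho_n$, however it uses the class and the sample.

The second result, Theorem 5.4, finds the same phenomenon in least squares regression over a convex class, at rates slower than $n^{-1/2}$. Here the design distribution is also known, and the statistician receives $m$ further observations. The best valid bound is then of order $r_{n+m}^*$.

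The third result, Theorem 3.3, is a converse that holds for every bounded convex class containing the regression function. From $m$ further observations one can compute a statistic $T$ satisfying, in mean square,
$$|T-\mathbb E\hat f|\le c\Big(\psi_m+\sqrt{\mathbb E\hat f/m}+1/m\Big).\tag{1.1}$$
The parameter $\psi_m$ is a Rademacher average localized at level $1/m$ instead of at a fixed point. The design and the noise are unknown, and the class is accessed only through its coordinate projections. Theorem 5.4 shows that the term $\psi_m$ cannot be reduced in general. On the other hand, if the class has entropy $O(\varepsilon^{-p})$ in the supremum norm with $p<2$, then $\psi_m=O(m^{-1+p/4})$. This is polynomially smaller than the usual order $m^{-2/(2+p)}$ of the fixed point.

The lower bounds closest to ours, apart from [3], are due to Gastpar, Nachum, Shafer and Weinberger [9, 10]. They show that the risk of a known algorithm may be impossible to estimate to constant accuracy in overparameterized problems. Luo and Barber [16] treat tests with black-box access to the algorithm.

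On the positive side, estimating the loss as a quadratic functional from a second sample is a known route to confidence sets; see Robins and van der Vaart [19]. Quadratic functionals have been studied for smoothness classes and orthosymmetric bodies [4–6] and for linear models [13]. Those methods use a basis or an approximating subspace, and for particular classes they give better rates than (1.1). We know of no earlier bound like (1.1) for arbitrary convex classes.

Unlike [3, Thm. 4.4], our upper bound is confined to well-specified regression with squared loss. We make no claim about its computational cost.

## 2. Definitions and preliminary results

### 2.1. Conventions

Absolute constants are denoted by $c,c_1,\dots$ and may change from line to line. As in [3], we leave aside routine measurability conditions. A supremum over the empty set is $0$. The $\sigma_i$ are independent random signs, and $R_nf=n^{-1}\sum_i\sigma_if(X_i)$. The coordinate projection of a class $G$ on $\tau=(x_1,\dots,x_m)$ is $P_\tau G=\{(g(x_i))_{i\le m}:g\in G\}$.

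A class is $(1,B)$-Bernstein if $\mathbb Ef^2\le B\,\mathbb Ef$ for all its members. We use the fact that $\xi_n(r)/r$ is non-increasing [3, Lem. 2.3]. A statistic $U$ is *$\delta$-valid* for a family of distributions if $\Pr(\mathbb E\hat f>U)\le\delta$ under each of them. The standard inequalities we need are stated in Appendix A.

### 2.2. Least squares

Let $G$ be a convex class of functions from $\mathcal X$ to $[-1,1]$. Denote by $\mathcal P(G)$ the set of laws of $(X,Y)$ such that $|Y|\le1$ and $\mathbb E(Y\mid X)=g^*(X)$ for some $g^*\in G$. The excess loss class $F$ consists of the functions
$$f_g(x,y)=(y-g(x))^2-(y-g^*(x))^2,\qquad g\in G.$$
We have $\mathbb Ef_g=\mathbb E(g-g^*)^2$, and $F$ is $(1,16)$-Bernstein. The empirical minimizer is $\hat f=f_{\hat g}$, where $\hat g$ is a least squares fit. Averaging the loss of $\hat g$ on fresh data does not estimate $\mathbb E\hat f$, because the minimal risk is unknown.

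For a fixed law $\mu$ of $X$, let $P_g$ be the distribution under which $Y\in\{-1,1\}$ and $\mathbb E(Y\mid X)=g(X)$. The following second moment bound is classical [11].

**Lemma 2.1.** *Let $g$ be a random function with values in $[-1,1]$, and let $g'$ be an independent copy. Then*
$$4\,d_{TV}\big(\mathbb E\,P_g^{\otimes N},P_0^{\otimes N}\big)^2\le\mathbb E\big(1+\langle g,g'\rangle_{L_2(\mu)}\big)^N-1 .$$

*Proof.* The likelihood ratio is the average over $g$ of $\prod_i(1+Y_ig(X_i))$. Its variance under $P_0$ is the right-hand side, and the Cauchy–Schwarz inequality gives the claim. □

### 2.3. A complexity parameter

**Definition 2.2.** Let $V\subset[-1,1]^m$ be convex and nonempty. For $S\subset\{1,\dots,m\}$, set
$$H(S)=\Big\{h\in V-V:\sum_{i\notin S}h_i^2\le1\Big\},\qquad w(S)^2=\mathbb E_\sigma\sup_{h\in H(S)}\Big(\sum_{i\in S}\sigma_ih_i\Big)^2 .$$
Let $W(V)^2$ be the average of $w(S)^2$ over all subsets $S$. For a sample $\tau$ of $m$ independent copies of $X$, define
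$$\hat\psi_m=W(P_\tau G)/m,\qquad \psi_m=(\mathbb E\hat\psi_m^2)^{1/2}.$$

Thus $\hat\psi_m$ measures how well a difference of two functions in $G$ can fit noise on half of the sample while having mean square $O(1/m)$ on the other half.

By Jensen's inequality, extending the sum in the definition of $w(S)$ to more coordinates does not decrease the expectation. Also, $H(S)\subset H(S')$ when $S\subset S'$. Hence $w$ is non-decreasing.

## 3. Estimating $\mathbb E\hat f$ in a convex class

We begin with a fixed design, where the problem is to estimate a squared Euclidean distance.

**Theorem 3.1.** *Let $V\subset[-1,1]^m$ be convex, let $z\in[-1,1]^m$, and put $Q(v)=\|v-z\|_2^2$. There is a function $T_{V,z}:[-1,1]^m\to\mathbb R$ with the following property. If $Y$ has independent coordinates in $[-1,1]$ and mean $v\in V$, then*
$$\mathbb E\big(T_{V,z}(Y)-Q(v)\big)^2\le2^{13}\big(W(V)^2+Q(v)+1\big).$$

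By duality, it is enough to bound the Bayes risk under each prior. We reveal the coordinates at random and follow the posterior covariance between $Q(v)$ and $v$. Convexity makes this vector a multiple of an element of $V-V$. If it is large on the hidden coordinates, revealing more of them reduces the risk quickly. If it is small there, its correlation with the observed data is controlled by $W(V)$, and that correlation is essentially the risk itself.

Using variance as a potential while coordinates are revealed is an idea from the pinning lemma [17, 18]. It is also related to stochastic localization [7].

**Lemma 3.2.** *Let $v$ be a random vector taking finitely many values in $V$. Given $v$, let $Y_1,\dots,Y_m$ be independent signs with means $v_i$. Then $Q=Q(v)$ satisfies*
$$\mathbb E\big(Q-\mathbb E(Q\mid Y)\big)^2\le2^{13}\big(W(V)^2+\mathbb EQ+1\big).$$

*Proof.* Write $W=W(V)$ and $q=\mathbb EQ$. For a fixed set $S$, let $\mathbb E_S$ be conditional expectation given $Y_S=(Y_i)_{i\in S}$, and put
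$$\bar Q=Q-\mathbb E_SQ,\qquad D(S)=\mathbb E\bar Q^2,\qquad \gamma=\mathbb E_S(\bar Qv)\in\mathbb R^m .$$

If $i\notin S$, then $\mathbb E(Y_i\mid v,Y_S)=v_i$. Therefore
$$\gamma_i=\mathbb E_S(\bar QY_i)=\mathbb E_S\big((\mathbb E_{S\cup\{i\}}Q-\mathbb E_SQ)Y_i\big).$$
Jensen's inequality and orthogonality give
$$\mathbb E\gamma_i^2\le D(S)-D(S\cup\{i\}).\tag{3.1}$$

The positive and negative parts of $\bar Q$ have the same conditional mean $a$, and $a^2\le\mathbb E_S\bar Q^2$. When $a>0$, both vectors $\mathbb E_S(\bar Q_\pm v)/a$ are convex combinations of points of $V$. Hence $\gamma\in a(V-V)$, which also holds when $a=0$. Since $V-V$ is convex and contains $0$, we can write
$$\gamma=\lambda h,\qquad h\in H(S),\qquad\lambda^2=a^2+\sum_{i\notin S}\gamma_i^2,\tag{3.2}$$
where $\lambda$ and $h$ are functions of $S$ and $Y_S$.

Now let $S$ contain each index independently with probability $t$, independently of $(v,Y)$. Let $d(t)=\mathbb ED(S)$, which is a non-increasing polynomial in $t$. Differentiating the product measure yields
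$$-d'(t)=\frac1{1-t}\,\mathbb E\sum_{i\notin S}\big(D(S)-D(S\cup\{i\})\big).$$
Combining this with (3.1) and (3.2),
$$\mathbb E\lambda^2\le d(t)-d'(t).\tag{3.3}$$

Fix $t\in[1/8,1/4]$. Put $e_i=Y_i-z_i$, so that $|e_i|\le2$, and define
$$A=\frac1t\sum_{i\in S}e_i(v_i-z_i),\qquad Z=\sum_{i\in S}e_ih_i .$$
Given $v$, the variable $A$ is a sum of independent terms, with mean $Q$ and variance at most $4Q/t$. Moreover, $\mathbb E_S(\bar QA)=t^{-1}\sum_{i\in S}e_i\gamma_i=\lambda Z/t$. Consequently,
$$d(t)=\mathbb E(\bar QA)+\mathbb E\big(\bar Q(Q-A)\big)\le8\|\lambda\|_{L_2}\|Z\|_{L_2}+6\sqrt{q\,d(t)} .\tag{3.4}$$

To estimate $Z$, realize $S$ as $\{i\in S':\sigma_i=1\}$, where $S'$ contains each index independently with probability $2t$. Then
$$Z=\sum_{i\in S'}\sigma_ie_ih_i+\sum_{i\in S'\setminus S}e_ih_i .$$
Since $h\in H(S')$, the first sum is bounded in absolute value by its supremum over $H(S')$. By contraction, conditionally on $S'$ and $Y$, that supremum has $L_2$ norm at most $2w(S')$. As $w$ is non-decreasing and $2t\le1/2$, the first sum has $L_2$ norm at most $2W$.

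For the second sum, condition on $v,S,S'$ and $Y_S$. This fixes $h$, while the $e_i$ with $i\notin S$ remain independent, with means $v_i-z_i$ and variances at most $1$. Because $\sum_{i\notin S}h_i^2\le1$, the conditional second moment is at most $Q+1$. Thus $\|Z\|_{L_2}\le2W+\sqrt{q+1}$.

Set $M=16(W+\sqrt{q+1})$. By (3.3) and (3.4),
$$d(t)^2\le M^2\big(d(t)-d'(t)\big),\qquad 1/8\le t\le1/4 .$$
If $d(1/4)>2M^2$, then $M^2d\le d^2/2$ on the whole interval, and so $(1/d)'\ge1/(2M^2)$ there. Integrating gives $d(1/4)\le16M^2$. In either case, the Bayes risk satisfies
$$d(1)\le d(1/4)\le16M^2\le2^{13}(W^2+q+1).\qquad\square$$

*Proof of Theorem 3.1.* Suppose first that $Y$ is a vector of signs. For $T:\{-1,1\}^m\to[0,4m]$ and a finitely supported prior $\pi$ on $V$, let
$$\Psi(T,\pi)=\mathbb E\big[(T(Y)-Q(v))^2-2^{13}(W(V)^2+Q(v)+1)\big].$$
This is convex and continuous in $T$, which ranges over a compact convex set, and it is affine in $\pi$. Lemma 3.2 shows that $\min_T\Psi(T,\pi)\le0$ for every $\pi$. By Theorem A.3, a single $T$ satisfies $\Psi(T,\pi)\le0$ for all $\pi$, and in particular for point masses.

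For $y\in[-1,1]^m$, define $T_{V,z}(y)=\mathbb ET(Y')$, where the $Y_i'$ are independent signs with means $y_i$. Rounding a general $Y$ in this way produces independent signs with means $v_i$. The general case now follows from Jensen's inequality. □

We return to regression. Let $(X_i',Y_i')_{i\le m}$ be a second, independent sample, and let $\tau=(X'_i)_{i\le m}$. In the next theorem $\hat g$ may be any function into $[-1,1]$ computed from the first sample, and $\hat f=f_{\hat g}$.

**Theorem 3.3.** *There is an absolute constant $c$ such that, for every convex class $G$, there are statistics $T$ and $U$ with the properties below. They use only $P_\tau G$, the values $\hat g(X_i')$ and the responses $Y_i'$. The statements hold for every $P\in\mathcal P(G)$, conditionally on the first sample.*

1. *The statistic $T$ satisfies*
$$\|T-\mathbb E\hat f\|_{L_2}\le c\Big(\psi_m+\sqrt{\mathbb E\hat f/m}+1/m\Big).$$
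2. *Let $0<\theta\le1$ and $x\ge1$. Suppose that $k=\lceil8x\rceil\le m$, and put $l=\lfloor m/k\rfloor$. With probability at least $1-e^{-x}$, the statistic $U=U_{\theta,x}$ satisfies*
$$\mathbb E\hat f\le U\le(1+\theta)\,\mathbb E\hat f+c\Big(\psi_l+\frac1{\theta l}\Big).$$

*Proof.* Put $q=\mathbb E\hat f$ and $q_m=m^{-1}\sum_i(\hat g-g^*)^2(X_i')$. Then $q_m$ has mean $q$ and variance at most $4q/m$. Take $V=P_\tau G$, $z=(\hat g(X_i'))_i$ and $T=T_{V,z}(Y')/m$. By Theorem 3.1,
$$\mathbb E\big((T-q_m)^2\mid\tau\big)\le2^{13}\big(\hat\psi_m^2+q_m/m+1/m^2\big),$$
and the first claim follows.

For the second claim, apply this construction to a block of $l$ observations. By Markov's inequality, each of the events
$$(T-q_l)^2\le12\cdot2^{13}(\hat\psi_l^2+q_l/l+1/l^2),\qquad(q_l-q)^2\le48q/l,\qquad\hat\psi_l^2\le12\psi_l^2$$
has probability at least $11/12$. On their intersection, $q_l\le2q+12/l$, and therefore
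$$|T-q|\le\theta q/3+\Delta,\qquad\text{where }\Delta=c_1\big(\hat\psi_l+1/(\theta l)\big).$$
So, with probability at least $3/4$, the statistic $(T+\Delta)/(1-\theta/3)$ lies in the required interval. Let $U$ be a median of these statistics over $k$ disjoint blocks. By Hoeffding's inequality, $U$ misses the interval with probability at most $e^{-k/8}$. □

## 4. A comparison with the fixed point

The empirical local Rademacher fixed point of $G-G$, in the sense of [2], is
$$\hat r_m=\inf\{r\ge1/m:\ \varphi(mr)\le mr\},$$
where, with $V=P_\tau G$,
$$\varphi(u)=\mathbb E_\sigma\sup\Big\{\sum_i\sigma_ih_i:\ h\in V-V,\ \|h\|_2^2\le u\Big\}.$$
We first check that the new parameter is never of larger order.

**Proposition 4.1.** *For every convex class and every sample, $\hat\psi_m\le c\,\hat r_m$.*

*Proof.* Fix $u\ge1$ with $\varphi(u)\le u$. By scaling, $\varphi(bu)\le\sqrt b\,u$ for $b\ge1$. Let $\beta(S)=\sup_{h\in H(S)}\|h\|_2^2/u$. Jensen's and Kahane's inequalities give $w(S)^2\le cu^2\max\{1,\beta(S)\}$. It remains to show that $\mathbb E\beta(S)\le c$ when $S$ is uniform.

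Let $\zeta_i=1$ on $S$ and $\zeta_i=-1$ off $S$. If $\beta(S)>b\ge4$, then some $h\in H(S)$ has $\|h\|_2^2=bu$, and
$$\sum_i\zeta_ih_i^2\ge bu-2\ge bu/2 .$$
By contraction and Kahane's inequality, the supremum of $|\sum_i\zeta_ih_i^2|$ over $h\in V-V$ with $\|h\|_2^2\le bu$ has $L_4$ norm at most $c\sqrt b\,u$. Hence $\Pr(\beta(S)>b)\le c/b^2$, which is integrable. □

Next we show that the gain can be polynomial. Suppose that, for some $A\ge1$ and $0<p<2$, the covering numbers of $G$ satisfy
$$\log N(G,\varepsilon,\|\cdot\|_\infty)\le A\varepsilon^{-p}\qquad\text{for all }\varepsilon>0.\tag{4.1}$$
The usual estimate of the fixed point is then $m^{-2/(2+p)}$, and $1-p/4>2/(2+p)$. In the rest of this section, $C$ depends only on $A$ and $p$.

**Theorem 4.2.** *If $G$ is convex and satisfies (4.1), then $\hat\psi_m\le Cm^{-1+p/4}$ for every sample.*

*Proof.* Every subset of $2(V-V)$ contains an $\varepsilon$-net in $\ell_\infty^m$ with at most $\exp(C\varepsilon^{-p})$ points. Let $\mathcal N$ be such a net of $2(V-V)$, with $\varepsilon=m^{-1/2}$. For $y\neq0$ and uniform $S$, Hoeffding's inequality gives
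$$\Pr\big(\|y_{S^c}\|_2\le\|y\|_2/2\big)\le\exp\big(-\|y\|_2^2/(8\|y\|_\infty^2)\big).$$
Let $\Lambda$ be the largest ratio $\|y\|_2/\|y\|_\infty$ among the nonzero $y\in\mathcal N$ for which this event occurs. Then $\Pr(\Lambda^2>b)\le|\mathcal N|e^{-b/8}$, so $\mathbb E\Lambda^2\le Cm^{p/2}$. Every $y\in\mathcal N$ satisfies
$$\|y\|_2\le2\|y_{S^c}\|_2+\Lambda\|y\|_\infty .$$

Let $y\in H(S)-H(S)$ with $\|y\|_\infty\le\delta$, where $\delta\ge m^{-1/2}$. Then $\|y_{S^c}\|_2\le2$, and approximating $y$ by a point of $\mathcal N$ gives
$$\|y\|_2\le7+2\Lambda\delta .\tag{4.2}$$

Fix $S$, and take $\delta_k$-nets of $H(S)$ in $\ell_\infty^m$, where $\delta_k=2^{1-k}$ and the net for $k=0$ is $\{0\}$. Each $h\in H(S)$ is the sum of the differences of its successive approximations. At step $k$ there are at most $\exp(C\delta_k^{-p})$ such differences. They lie in $H(S)-H(S)$ and have $\ell_\infty$ norm at most $3\delta_k$.

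Apply the maximal inequality at each step. Using (4.2) at large scales and $\|y\|_2\le\sqrt m\|y\|_\infty$ at small ones, we obtain
$$w(S)\le C\sum_{\delta_k\ge m^{-1/2}}\delta_k^{-p/2}(1+\Lambda\delta_k)+C\sqrt m\sum_{\delta_k<m^{-1/2}}\delta_k^{1-p/2}\le C(m^{p/4}+\Lambda).$$
Hence $W(V)\le Cm^{p/4}$. □

For these classes one can dispense with the second sample, at the cost of involving the minimizer $\tilde f=f_{\tilde g}$ of the first $\lfloor n/2\rfloor$ observations.

**Corollary 4.3.** *Let $G$ be convex and satisfy (4.1), and let $1\le x\le n/20$. There is a statistic $U$, computed from the $n$ training observations alone, such that for every $P\in\mathcal P(G)$, with probability at least $1-2e^{-x}$,*
$$\mathbb E\hat f\le U\le c\,(\mathbb E\hat f+\mathbb E\tilde f)+C(x/n)^{1-p/4}.$$

*Proof.* Let $K=\{h\in G-G:\mathbb Eh^2\le r\}$ and $Z=\sup_{h\in K}|\mathbb E_nh^2-\mathbb Eh^2|$. For $h,h'\in K$, the empirical $L_2$ distance between $h^2$ and $h'^2$ is at most $2\sqrt{r+Z}\,\|h-h'\|_\infty$. Symmetrization and Dudley's bound give $\mathbb EZ\le C\sqrt{(r+\mathbb EZ)/n}$, so $\mathbb EZ\le C(\sqrt{r/n}+1/n)$.

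Take $r=Cx/n$ with $C$ large. By Theorem A.2, $Z\le r/2$ with probability at least $1-e^{-x}$. On that event, by scaling,
$$|\mathbb E_nh^2-\mathbb Eh^2|\le\tfrac12\max\{\mathbb Eh^2,r\}\qquad\text{for all }h\in G-G.$$
Let $\tilde U$ be the bound for $\mathbb E\tilde f$ given by Theorem 3.3 with $\theta=1$, using the remaining observations. Set
$$U=2\tilde U+4\,\mathbb E_n(\hat g-\tilde g)^2+2r.$$
Both inequalities follow from the triangle inequality in $L_2$ and Theorem 4.2. □

**Remark 4.4.** The exponent obtained from Theorems 3.3 and 4.2 is optimal, already for $\hat g=0$. The same exponent governs signal detection over Besov bodies of $\ell_1$ type in white noise [15], and we use a similar sparse prior.

For large $m$, let $k$ be the largest power of $2$ not exceeding $m^{p/4}/\log m$. Let $\chi_1,\dots,\chi_{16k^2}$ be the Walsh functions on a set of $16k^2$ equally likely points. Put $b=k/\sqrt m$ and $G=\operatorname{conv}\{\pm b\chi_i\}$.

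We verify (4.1) by Maurey's sampling argument. Every $g\in G$ is within $b\sqrt{2\log(32k^2)/s}$, in the supremum norm, of an average of $s$ vertices. So for $\varepsilon\ge m^{-1/2}$ the entropy is at most $cb^2\varepsilon^{-2}\log^2m\le c\varepsilon^{-p}$. For smaller $\varepsilon$, a grid gives the bound $16k^2\log(3/\varepsilon)\le A\varepsilon^{-p}$, with $A$ depending only on $p$.

Divide the Walsh functions into $k$ groups of size $16k$. Choose one function at random from each group, and let $g$ be $m^{-1/2}$ times their sum. Then $g\in G$ and $\mathbb Eg^2=k/m$. For an independent copy $g'$, the number $m\langle g,g'\rangle$ counts the common choices. Hence
$$\mathbb E(1+\langle g,g'\rangle)^m\le\Big(1+\frac{e-1}{16k}\Big)^k<\frac54 .$$
By Lemma 2.1, the mixture and $P_0^{\otimes m}$ are within $1/4$ in total variation. The excess risk of $\hat g=0$ is $k/m$ in the first case and $0$ in the second. Every estimator therefore has worst-case error at least $cm^{-1+p/4}/\log m$.

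## 5. Lower bounds when the class is known

Both constructions below use a device from [1, 3]: the values of a function on the sample can be prescribed without changing its expectation.

### 5.1. One class, at a prescribed rate

The first class forces the empirical minimizer to incur a loss on a curve interpolating the sample. The data do not reveal whether that curve is a null set or carries the whole distribution. The independence property responsible for this is the one behind Shamir's scheme [20]. Linear functions over finite fields serve a related purpose in [9].

Let $\rho_n\in(0,1]$ be strictly decreasing, with $n\rho_n$ strictly increasing. For each $j$, choose a prime $q_j\ge j^22^j$ and let $E_j=\mathbb F_{q_j}^{\mathbb N}$. Let $\mu$ be the uniform product measure on
$$\Omega=\prod_{j\ge1}(\mathbb F_{q_j}\times E_j),$$
and denote the $j$th pair of coordinates by $(u_j,y_j)$.

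A *$j$-curve* is a set $\{y_j=\phi(u_j)\}$, where $\phi$ is a polynomial of degree less than $j$ with coefficients in $E_j$. If $S\subset\Omega$ has $j$ points and $u_j$ is injective on $S$, then exactly one $j$-curve $L(S)$ contains $S$. For such $S$, put
$$f_S=\rho_j(\mathbb 1_{L(S)}-2\cdot\mathbb 1_S).$$
For every set $S$ of $j$ points, put $h_S=\rho_j(1-\mathbb 1_S)$. Let $F$ be the star-shaped hull of all these functions. Under any nonatomic measure they take values in $[0,1]$ almost surely, so $F$ is $(1,1)$-Bernstein.

For an $n$-curve $L$ with polynomial $\phi$, let $\nu_L$ be the measure obtained from $\mu$ by replacing $y_n$ with $\phi(u_n)$. It is nonatomic.

**Theorem 5.1.** *For the class $F$ and the measure $\mu$ above, the following hold for every $n$.*

1. *Under $\mu$ and under each $\nu_L$, we have $\sup_{f\in F}|\mathbb Ef-\mathbb E_nf|\le2\rho_n$ almost surely, and $\rho_n\le r_n^*\le8\rho_n$.*
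2. *With probability at least $1-2^{-n}$, the empirical minimizer is unique, and it satisfies $\mathbb E\hat f=0$ under $\mu$ and $\mathbb E\hat f=\rho_n$ under $\nu_L$.*
3. *If $U(X_1,\dots,X_n)$ is $\delta$-valid for the measures $\nu_L$, then under $\mu$,*
$$\Pr(U\ge\rho_n)\ge1-\delta-2^{-n}.$$

The choice $\rho_n=(n+1)/(4n)$ recovers the lower bound $1/4$ of [3, Thm. 5.1], now for arbitrary statistics. The choice $\rho_n=n^{-\alpha}$ gives a Glivenko–Cantelli class for every $0<\alpha<1$.

*Proof.* The sample points are almost surely distinct. Consider any $j$ under $\mu$, or any $j\ne n$ under $\nu_L$. Every $j$-curve is null. Almost surely none contains $j+1$ sample points, since in that event one ordinate would be determined by the other ordinates and the abscissae. Thus, for $|S|=j$,
$$\mathbb Ef_S=0,\qquad|\mathbb E_nf_S|\le\rho_j\min\{j,n\}/n\le\rho_n .$$
The same bound holds for $|\mathbb Eh_S-\mathbb E_nh_S|$, for every $S$. The functions $f_S$ with $|S|=n$ are bounded by $\rho_n$. This proves the uniform estimate, and hence $r_n^*\le8\rho_n$.

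If $S$ is the sample, then $\mathbb Eh_S=\rho_n$ and $\mathbb E_nh_S=0$. So $\xi_n(\rho_n)\ge\rho_n$, and $r_n^*\ge\rho_n$.

Let $\mathcal A$ be the event that $u_n$ is injective on the sample $S$. Its probability is at least $1-n^2/q_n\ge1-2^{-n}$. On $\mathcal A$ we have $\mathbb E_nf_S=-\rho_n$. If $S'\ne S$ has $j$ points, the strict monotonicity assumptions give
$$\mathbb E_nf_{S'}\ge-\rho_j|S'\cap S|/n>-\rho_n .$$
The functions $h_{S'}$ are nonnegative, so $\hat f=f_S$. Its expectation under $\mu$ is $0$. Under $\nu_L$ we have $L(S)=L$, and its expectation is $\rho_n$.

Finally, choose the coefficients of $\phi$ uniformly at random. The values of $\phi$ at $n$ distinct abscissae are then independent and uniform. Therefore the average of $\nu_L^{\otimes n}$ coincides with $\mu^{\otimes n}$ on $\mathcal A$. Validity gives $\nu_L^{\otimes n}(\mathcal A\cap\{U<\rho_n\})\le\delta$ for every $L$, and averaging proves the last claim. □

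**Remark 5.2.** In [3] both problems are fixed as $n$ varies, whereas our alternatives $\nu_L$ depend on $n$. This is unavoidable when the class is known, because the sample eventually distinguishes two fixed measures.

Classes with identical projections cannot be used in the Glivenko–Cantelli case either. Suppose that $F_1$ is Glivenko–Cantelli and that $P_\tau F_1=P_\tau F_2$ for all finite $\tau$. Given $\tau$ and $f\in F_2$, append a long independent sample to $\tau$, and choose $f'\in F_1$ that agrees with $f$ on all these points. The law of large numbers, uniform over $F_1$, makes $|\mathbb Ef-\mathbb Ef'|$ arbitrarily small. So the expectation of any empirical minimizer in $F_2$ is approximated by expectations of empirical minimizers in $F_1$.

### 5.2. Least squares with additional observations

A validation sample would expose the alternatives in Theorem 5.1. In regression it need not help. The class we construct has two parts. The first consists of functions that fit the noise and vanish almost everywhere, and these attract the least squares fit. The second contains so many orthogonal signals that the presence of one cannot be detected.

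Let $\rho_n\in(0,1/2]$ be given for $n\ge n_0$. Assume that $\rho_n$ is non-increasing, that $n\rho_n^2$ is non-decreasing, and that $n_0\rho_{n_0}\ge1$. Set $b_n=n\rho_n^2/\rho_{n_0}$. Then $n\rho_n$ is non-decreasing and $n\rho_n\ge b_n\ge1$.

Let $\mu$ be Lebesgue measure on $(0,1]$. Let $\mathcal S$ consist of the functions that, for some $j\ge n_0$, are bounded by $\rho_j$ and vanish outside a set of $j$ points. On $n\ge n_0$ distinct points,
$$\mathbb E_n|h|\le\rho_n\qquad\text{for all }h\in\mathcal S.\tag{5.1}$$
For each $j\in J=\{2^ln_0:l\ge0\}$, let $\Phi_j$ be a family of $\lceil e^{j\rho_j/5}\rceil$ orthogonal functions that equal $\pm1/2$ on $(0,\rho_j/5]$ and vanish elsewhere. Rescaled Rademacher functions will do. Put
$$\Phi=\bigcup_{j\in J}(\Phi_j\cup-\Phi_j),\qquad G=\operatorname{conv}(\mathcal S\cup\Phi).$$

**Lemma 5.3.** *For $n\ge n_0$ and $s\ge1/2$,*
$$\Pr\Big(\sup_{\phi\in\Phi}R_n\phi\ge s\rho_n\Big)\le ce^{-sb_n/4}.$$

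*Proof.* Let $j=2^ln_0\le n$, and put $\lambda=\rho_n/\rho_j\le1$ and $u=n\rho_n^2/\rho_j$. The assumptions give $u\ge b_n$ and $u\ge j\rho_j\ge2^{l/2}$. For $\phi\in\pm\Phi_j$,
$$\mathbb E\exp(\lambda nR_n\phi)=\Big(1+\frac{\rho_j}5\big(\cosh(\lambda/2)-1\big)\Big)^n\le e^{u/20}.$$
There are at most $4e^{u/5}$ such functions. The probability that one of them has $R_n\phi\ge s\rho_n$ is therefore at most
$$4e^{-(s-1/4)u}\le4e^{-sb_n/4}\exp(-2^{l/2}/8),$$
which is summable over $l$.

All functions with $j>n$ are supported in $(0,\rho_n/5]$. For them, $nR_n\phi\le B/2$, where $B$ is the number of sample points in that interval. Finally,
$$\Pr(B\ge2sn\rho_n)\le\exp\big(-2sn\rho_n+(e-1)n\rho_n/5\big)\le e^{-sb_n}.\qquad\square$$

**Theorem 5.4.** *There are absolute constants $c_1,c_2,c_3$ for which the convex class $G$ has the following properties. Let $n\ge n_0$, $m\ge0$ and $\delta_n=c_1e^{-c_2b_n}$.*

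1. *For every $P\in\mathcal P(G)$ with marginal $\mu$, each of $\mathbb E\sup_{f\in F}|\mathbb Ef-\mathbb E_nf|$, $r_n^*$ and $\psi_n$ is at most $c_3\rho_n$. Under $P_0$, also $r_n^*\ge\rho_n/120$.*
2. *Under $P_0$, with probability at least $1-\delta_n$, every empirical minimizer of the first $n$ observations has $\mathbb E\hat f=0$.*
3. *There is a mixture of the laws $P_\phi^{\otimes(n+m)}$, $\phi\in\Phi$, within total variation distance $\delta_n$ of $P_0^{\otimes(n+m)}$. Under it, with probability at least $1-2\delta_n$, every such minimizer has $\mathbb E\hat f\ge\rho_{n+m}/30$.*

*Consequently, if a statistic $U$ of all $n+m$ observations is $\delta$-valid for $\{P_g:g\in G\}$, then under $P_0$,*
$$\Pr(U\ge\rho_{n+m}/30)\ge1-\delta-3\delta_n .$$

For $\rho_n\asymp n^{-\alpha}$ with $0\le\alpha<1/2$, we have $\delta_n\to0$. For a single sample size, one may take $n_0=n$ and any constant sequence $\rho\in[1/n,1/2]$, which gives $b_n=n\rho$.

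When $m\ge n$, we have $\rho_{n+m}\ge\rho_m/\sqrt2\ge c(\psi_m+1/m)$. Thus, at a fixed confidence level, the lower bound matches Theorem 3.3 up to a constant factor.

*Proof.* By (5.1) and Lemma 5.3, $\sup_{g\in G}|R_ng|$ has $L_2$ norm at most $c\rho_n$. This bounds $\psi_n$. Since $f_g$ is a $4$-Lipschitz function of $g-g^*$ that vanishes at $0$, symmetrization and contraction give the other two upper bounds in the first claim.

For the lower bound on $r_n^*$, work under $P_0$. Let $h\in\mathcal S$ equal $\rho_nY_i$ at $X_i$ for $i\le n$ and vanish elsewhere. Fix $\phi\in\Phi_j$ with $n\le j<2n$, and put $g=(\phi+h)/2$. Then $r:=\mathbb Ef_g=\rho_j/80\ge\rho_n/120$, while
$$\mathbb E_nf_g\le\tfrac12(\mathbb E_n\phi^2+\rho_n^2)-\mathbb E_n(Y\phi)-\rho_n .$$
The right-hand side has negative mean. Hence $\xi_n(r)\ge r$ and $r_n^*\ge r$.

Let $\mathcal A$ be the event that $X_1,\dots,X_n$ are distinct and $\sup_{\phi\in\Phi}\mathbb E_n(Y\phi)<\rho_n/2$. By Lemma 5.3, its probability under $P_0$ is at least $1-\delta_n$. On $\mathcal A$, (5.1) shows that $\mathbb E_n(Yg)\le\rho_n$ for all $g\in G$, with equality only if $g\in\operatorname{conv}\mathcal S$. Since the responses are signs,
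$$\mathbb E_n(Y-g)^2=\mathbb E_n(1-Yg)^2\ge\big(1-\mathbb E_n(Yg)\big)^2\ge(1-\rho_n)^2 ,$$
and the function $h$ above attains this value. So every least squares fit belongs to $\operatorname{conv}\mathcal S$ and vanishes almost everywhere. On $\mathcal A$, therefore, $\mathbb E\hat f=\mathbb E(g^*)^2$ under each law $P_{g^*}$. Taking $g^*=0$ proves the second claim.

For the third claim, put $N=n+m$, take $j\in J$ with $N\le j<2N$, and choose $\phi$ uniformly from $\Phi_j$. Then $\mathbb E\phi^2=\rho_j/20\ge\rho_N/30$. By orthogonality, the right-hand side in Lemma 2.1 equals
$$\frac{(1+\rho_j/20)^N-1}{|\Phi_j|}\le e^{-3j\rho_j/20}\le e^{-3b_n/20}.$$
This gives the total variation estimate. It also shows that $\mathcal A$ has probability at least $1-2\delta_n$ under the mixture.

A $\delta$-valid $U$ is thus smaller than $\rho_N/30$ with probability at most $\delta+2\delta_n$ under the mixture, and at most $\delta+3\delta_n$ under $P_0$. □

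## A. Additional material

The facts in the first theorem can be found in [14].

**Theorem A.1.** *For a bounded set $K\subset\mathbb R^m$, put $Z_K=\sup_{t\in K}|\sum_i\sigma_it_i|$.*

1. *(Kahane.) $\|Z_K\|_{L_4}\le c\,\mathbb EZ_K$.*
2. *(Contraction.) Multiplying the coordinates by fixed numbers in $[-1,1]$ does not increase $\mathbb EZ_K^2$. Applying to the coordinates $L$-Lipschitz functions that vanish at $0$ increases $\mathbb EZ_K$ by a factor of at most $2L$.*
3. *(Maximal inequality.) If $K$ is finite, then $\|Z_K\|_{L_2}\le c\sqrt{\log(2|K|)}\max_{t\in K}\|t\|_2$.*
4. *(Dudley.) If $0\in K$, then $\mathbb EZ_K\le c\int_0^\infty\sqrt{\log N(K,\varepsilon,\|\cdot\|_2)}\,d\varepsilon$.*
5. *(Symmetrization.) For a uniformly bounded class $F$, $\mathbb E\sup_F|\mathbb Ef-\mathbb E_nf|\le2\,\mathbb E\sup_F|R_nf|$.*

We use Talagrand's inequality in the following form; see [3, Thm. A.1].

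**Theorem A.2.** *Suppose that $\|f\|_\infty\le b$ and $\mathbb Ef^2\le s^2$ for all $f\in F$, and let $Z=\sup_F|\mathbb Ef-\mathbb E_nf|$. Then, with probability at least $1-e^{-x}$,*
$$Z\le2\,\mathbb EZ+c\big(s\sqrt{x/n}+bx/n\big).$$

The last statement is a special case of Ky Fan's minimax theorem [8].

**Theorem A.3.** *Let $\mathcal T$ be a compact convex subset of a Euclidean space, and let $\Pi$ be a convex set. If $\Psi:\mathcal T\times\Pi\to\mathbb R$ is convex and continuous in its first argument and affine in its second, then*
$$\min_{\mathcal T}\sup_\Pi\Psi=\sup_\Pi\min_{\mathcal T}\Psi.$$
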